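\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Dx}{\int\!\mathcal{D}\xi\;}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Rate-based dynamics without spike noise\\ in duplicate-free networks driven by high-dimensional input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Do neurons have to be noisy for a Spiking Neural Network (SNN) to behave like a rate-based Recurrent Neural Network (RNN)? We study $N$ neurons with rank-$p$ recurrent weights built from Gaussian patterns, all driven through these patterns by one shared $p$-dimensional white-noise signal. Each neuron may be any causal map from input current to bounded synaptic output, for example a deterministic integrate-and-fire neuron. We prove that, on every finite time interval, the latent factors of the SNN follow those of an equally large sigmoidal RNN, with the same weights and suitable time-dependent input filters, up to a mean squared error $\mathcal{O}(p/N+1/p)$. The constant does not depend on the neuron model, and neither term can be improved in general. The second term is the mean squared correlation between the external inputs of two neurons. In these networks, the absence of duplicates takes over the role usually given to noise.
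\end{abstract}

\maketitle

Derivations of rate models from spiking models usually start from neurons that fire at random, independently of each other given their inputs. This starting point is at the centre of the spike vs.\ rate debate. Cortical neurons respond to a repeated fluctuating current with reproducible spike times \cite{MaiSej95}, and a model with private spike noise already assumes much of what a rate theory should explain \cite{Bre15}. Without such noise, a spike train is a discontinuous function of the input, and a single extra spike can rearrange the later spikes of a whole network \cite{LonRot10,MonWol12}. It is then unclear why any closed description in terms of rates should exist.

To formulate the question, consider $N$ neurons that share a $p$-dimensional signal $\rd B/\rd t$, where $B$ is a standard Brownian motion and $p\le N$. Neuron $i$ reads the signal through a pattern $\xi_i\in\R^p$; the patterns are independent standard Gaussian vectors. The integrated input current $X_i$ and the synaptic output $y_i$ obey
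\begin{equation}\label{eq:SNN}
\rd X_i(t)=\sum_{j=1}^N J_{ij}\,y_j(t)\,\rd t+\frac{1}{\sqrt p}\,\xi_i\cdot\rd B(t),
\qquad y_i(t)=F_t(\xi_i,\theta_i,X_i),
\end{equation}
with $X_i(0)=0$. The \emph{neuron model} $F_t$ is any measurable function of the input up to time $t$, with values in $[0,1]$. The optional i.i.d.\ labels $\theta_i$ carry parameters, initial conditions or private noise. Our guiding example has no labels. It is the leaky integrate-and-fire (LIF) neuron $\tau\,\rd V=-V\rd t+\rd X$, $V(0)=0$, which fires when $V$ reaches a threshold $\vartheta>0$ and is then held at $0$ for a refractory period. Its output is a sum of delayed, exponentially decaying currents, one per spike. Refractoriness bounds this sum, and we scale it to lie in $[0,1]$. Adaptation, short-term plasticity and additional deterministic inputs can all be included in $F$.

Three routes from spikes to rates are relevant here.
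\begin{enumerate}[label=(\roman*)]
\item \textit{Noisy neurons with mean-field weights.} Laws of large numbers lead to population and neural field equations \cite{Ger95,CheDua19}. They extend to unstructured graphs of diffusive integrate-and-fire neurons under a mean-field scaling of the weights \cite{JabZho26}.
\item \textit{Slow integration.} Deterministic neurons admit a rate description when many spikes of each neuron are averaged over time \cite{Erm94,OhLee26}.
\item \textit{Noisy neurons without duplicates.} Schmutz, Brea and Gerstner \cite{SBG} showed that Poisson noise can be suppressed even if no two neurons have similar inputs. They proved an error bound of order $\sqrt{p/N}$ for a feedforward network and observed this scaling in recurrent simulations. They left open the rate equations for neurons with refractoriness, adaptation or short-term plasticity. Later work concerns feedforward transmission of subthreshold potentials \cite{Sch25} and, in a conference abstract, neurons with escape noise \cite{Sme25}.
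\end{enumerate}

In this letter, we ask whether a recurrent network can be rate-based with neither private noise nor slow integration. We take the weights
\begin{equation}\label{eq:J}
J_{ij}=\frac1N\,\xi_i\cdot b(\xi_j),\qquad
b:\R^p\to\R^p\ \text{ $L$-Lipschitz},\qquad \Big|\Dx b(\xi)\Big|\le L,
\end{equation}
where $\mathcal D\xi$ is the standard Gaussian measure on $\R^p$. The gain $L$ need not be small. This class contains the Hopfield-type and sequence weights of \cite{SBG}, as well as low-rank networks of the kind studied in \cite{MasOst18}. We keep the diagonal terms $J_{ii}$; for neurons with a transmission delay, they can be cancelled inside $F$. The recurrent current of neuron $i$ equals $\xi_i\cdot m(t)$, where
\begin{equation}\label{eq:m}
m(t)=\frac1N\sum_{j=1}^N b(\xi_j)\,y_j(t)\in\R^p
\end{equation}
is the vector of latent factors.

There are two small parameters. One is the load $\alpha=p/N$. The other measures duplication. With $\omega_i=\xi_i/|\xi_i|$, the external inputs of two distinct neurons have correlation $\omega_i\cdot\omega_j$, whose mean square is $1/p$. For fixed $p$, duplicates accumulate as $N$ grows. For $p\gg\log N$, all these correlations vanish uniformly with high probability, which is the criterion for a duplicate-free network used in \cite{SBG}.

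\textit{(I) The latent factors obey a closed rate equation}.--- Let $\bar F$ be the average of $F$ over the label $\theta$, so that $\bar F=F$ for the LIF neuron. Let $\Pi$ be the least-squares projection onto affine functions of the signal $B$. The rate equation is
\begin{equation}\label{eq:rate}
\bar m(t)=\Dx b(\xi)\,r_\xi(t),\qquad
r_\xi(t)=\Pi\,\bar F_t(\xi,\bar X_\xi),\qquad
\rd\bar X_\xi=\xi\cdot\bar m\,\rd t+\frac{\xi\cdot\rd B}{\sqrt p}.
\end{equation}
The input $\bar X_\xi$ is Gaussian, and the rate $r_\xi(t)$ is the neuron's mean output plus its linear response to its own input. Both coefficients depend nonlinearly on the mean and covariance of that input. No other property of the spike generator enters. Equation~\eqref{eq:rate} has a unique solution (Supplementary Material, SM Sec.~II). When the SNN and the rate equation receive the same realization of the signal,
\begin{equation}\label{eq:main}
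\sup_{t\le T}\E\,|m(t)-\bar m(t)|^2\le C\Big(\alpha+\frac1p\Big),
\end{equation}
where $C$ depends only on $L$ and $T$ (SM Sec.~IV). The recurrent currents of individual neurons therefore differ from their rate-based values by $\mathcal O(\sqrt{\alpha+1/p})$ on average. If an adversary who cannot see the future rewrites the outputs of a fraction $\varepsilon^2$ of the neurons, the bound grows by at most $C\varepsilon^2$, whatever then happens to the spike times of the others.

\textit{(II) The SNN is equivalent to an equally large RNN}.--- Fix a sigmoid, say $\phi(x)=(1+\tanh x)/2$. For every neuron model there are biases $a_i(t)$ and filters $w_i(t,s)$ such that the latent factors of the RNN
\begin{equation}\label{eq:RNN}
x_i(t)=a_i(t)+\int_0^t w_i(t,s)\Big(\sum_{j=1}^N J_{ij}\,\phi(x_j(s))\,\rd s+\frac{\xi_i\cdot\rd B(s)}{\sqrt p}\Big)
\end{equation}
track those of the SNN within the bound \eqref{eq:main} (SM Sec.~V). The usual RNN corresponds to an exponential filter. Here the filter depends on time and on $\xi_i$, and it is found by logistic regression of the neuron's output on its input. It is adapted to the statistics of the signal, but does not depend on the realization.

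For noisy neurons there is also a more explicit equivalent network, obtained by replacing $F$ with $\bar F$. Suppose that a neuron has a leaky potential $h$ and internal variables $z$, such as age, adaptation and synaptic resources, with $\dot z=v(z)$ between spikes. It fires with bounded intensity $\lambda(h,z)$ and has an absolute refractory period. Each spike sends $z$ to $R(z)$ and emits an exponential current of bounded charge $A(z)\ge0$. The averaged network is
\begin{equation}\label{eq:general}
\begin{gathered}
\tau\,\rd x_i=\Big(-x_i+\sum_jJ_{ij}y_j\Big)\rd t+\frac{\xi_i\cdot\rd B}{\sqrt p},\qquad
\tau_s\dot y_i=-y_i+\int A(z)\lambda(x_i,z)\,\rho_i(\rd z),\\
\partial_t\rho_i+\nabla\cdot(v\rho_i)=R_\#\big(\lambda(x_i,\cdot)\rho_i\big)-\lambda(x_i,\cdot)\rho_i ,
\end{gathered}
\end{equation}
where $R_\#$ denotes the push-forward. It also tracks the SNN within the bound \eqref{eq:main}. For the networks \eqref{eq:SNN}--\eqref{eq:J}, this answers the open question recalled in (iii).

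\textit{(III) Duplicates obstruct the reduction}.--- Take $p\ge2$, the Hopfield-type weights of \cite{SBG}, and identical neurons whose input gain is normalized by $\sqrt p/|\xi_i|$. We prove three converse statements (SM Sec.~VI). First, for LIF neurons whose delay is shorter than $T$, the left-hand side of \eqref{eq:main} is at least $c(\alpha+1/p)$. Second, for each $p$ there is a noiseless spiking neuron for which the same lower bound holds against \emph{every} RNN of the form \eqref{eq:RNN}. Third, for fixed $p$, two such populations have the same latent dynamics as $N\to\infty$ only if their label-averaged input--output maps agree, up to a function of time. Thus, with duplicates, a noiseless population transmits every detail of its spike generator. As $p\to\infty$ and $\alpha\to0$, it transmits only a mean and a linear response.

The proof of \eqref{eq:main} does not compare spike trains, which may be unstable. Its core is a concentration inequality for population averages of arbitrary bounded functions of the signal (SM Sec.~III). The part of a neuron's output that its rate does not explain is typically of order one. However, these residuals decorrelate quickly as the patterns of two neurons move apart, and their weighted average is sub-Gaussian at the scale $1/\sqrt p$. An entropy argument in the spirit of \cite{JabWan16} then carries this estimate through the feedback loop.

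Replacing a nonlinear unit by its best linear predictor is an old approximation \cite{Cau63}. It underlies linear-nonlinear models of noisy integrate-and-fire neurons \cite{OstBru11} and the Gaussian equivalence of random features \cite{HuLu23}. It has also been derived, by a cavity method, for the covariances of recurrent networks with i.i.d.\ weights \cite{Cla26}. Our results make such a reduction exact, trajectory by trajectory and at the optimal rate, for recurrent networks of discontinuous and noiseless units. They support the view that latent factors can be reliable while spikes are not \cite{DepSus23}.

Three restrictions should be kept in mind. The time horizon is finite, and our constant grows quickly with it. Every neuron receives the white-noise signal, whereas only half of them do in \cite{SBG}. Finally, synaptic currents are bounded, which excludes the Dirac synapses used there.

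\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{secnumdepth}{1}
\begin{center}{\large\bfseries Supplementary Material}\end{center}

\section{Setting and standard tools}

Throughout, $1\le p\le N$ and the weights satisfy \eqref{eq:J}. The labels $\theta_i$ are i.i.d.\ in a standard Borel space and independent of the patterns. We write $\cL=(\xi_i,\theta_i)_{i\le N}$ and $\omega=\xi/|\xi|$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $L$ and $T$.

\begin{definition}
A neuron model is a jointly measurable map $(t,\xi,\theta,X)\mapsto F_t(\xi,\theta,X)\in[0,1]$ that depends on the continuous path $X$ only through its restriction to $[0,t]$.

Consider a filtered probability space on which $B$ is a Brownian motion and $\cL$ is known at time $0$. Progressive processes $y_i$ form an $\varepsilon$-solution if, with $X_i$ given by the first equation in \eqref{eq:SNN},
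\[
\frac1N\sum_{i=1}^N\big(y_i(t)-F_t(\xi_i,\theta_i,X_i)\big)^2\le\varepsilon^2\qquad\text{for all }t\le T.
\]
A solution is a $0$-solution.
\end{definition}

All inputs are projections of a single path:
\begin{equation}\label{eq:G}
X_i=\frac{\xi_i\cdot G}{\sqrt p},\qquad G(t)=B(t)+\sqrt p\int_0^t m(s)\,\rd s .
\end{equation}
Given $\cL$, the network is thus a stochastic differential equation for $G$ with bounded drift. By Girsanov's theorem, a solution exists and is unique in law. With a positive transmission delay, it can be built step by step and is a function of $(\cL,B)$. For a path $g$, we set
\[
M_t(g)=\Dx b(\xi)\,\bar F_t\big(\xi,\xi\cdot g/\sqrt p\big).
\]

We use three groups of standard facts.

\textit{Weights.} By the Gaussian Poincar\'e and concentration inequalities, for each unit vector $a$ the variable $a\cdot b(\xi)$ has second moment at most $2L^2$ and sub-Gaussian norm at most $C$. In particular, $\Dx|b|^2\le2L^2p$. Let $\Lambda\sqrt N$ be the operator norm of the matrix with rows $b(\xi_j)$. The usual net argument \cite[Sec.~4.4]{Ver18} gives $\E\Lambda^3\le C$.

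We also use Bessel's inequality in the following form. If $v$ and $g$ are Hilbert-valued and $\Dx\langle a,v\rangle^2\le s^2\|a\|^2$ for all $a$, then
\begin{equation}\label{eq:bessel}
\Big\|\Dx v\otimes g\Big\|^2\le s^2\Dx\|g\|^2 .
\end{equation}
This follows by applying Cauchy--Schwarz to each coordinate of $g$. For example, $|M_t|\le\sqrt2L$.

\textit{Wiener chaos} \cite[Ch.~1]{Nua06}. Let $\fh=L^2[0,T]$, $\cH=\R^p\otimes\fh$, and $B(h)=\int h\cdot\rd B$ for $h\in\cH$. We write $\|\cdot\|_q$ for the $L^q$ norm over the randomness. The component of a random variable $Z$ in the $k$th chaos is $Z^{(k)}$, so that $\Pi Z=Z^{(0)}+Z^{(1)}$. We identify $Z^{(k)}$ isometrically with its kernel, a symmetric tensor in $\cH^{\otimes k}$.

If $Z$ depends only on $B$ restricted to a closed subspace $E$, this kernel lies in $E^{\otimes k}$. For two such variables, possibly Hilbert-valued, it follows that
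\begin{equation}\label{eq:chaos}
\big|\E\langle Z^{(k)},Z'^{(k)}\rangle\big|\le\|P_EP_{E'}\|^k\,\|Z^{(k)}\|_2\,\|Z'^{(k)}\|_2 ,
\end{equation}
where $P_E$ is the orthogonal projection onto $E$. Let $D$ be the Malliavin derivative. The Maurey--Pisier inequality \cite[Theorem~2.2]{Pis86}, applied to $|Z|$, gives for $\R^p$-valued differentiable $Z$ and $q\ge2$
\begin{equation}\label{eq:pisier}
\|Z\|_q\le\|Z\|_2+C\sqrt q\,\big\|\,\|DZ\|_{\mathrm{op}}\big\|_q ,
\end{equation}
with an absolute constant.

\textit{Adding a drift.} Let $u$ be progressive, $\tilde B=B+\int_0^\cdot u$, and $H_t=\frac12\E\int_0^t|u|^2<\infty$. The relative entropy of the law of $(\cL,\tilde B|_{[0,t]})$ with respect to that of $(\cL,B|_{[0,t]})$ is at most $H_t$ (apply \cite[Proposition~1]{Leh13} given $\cL$). By the variational formula for entropy, every measurable $Z\ge0$ that depends on the path only up to time $t$ satisfies
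\begin{equation}\label{eq:entropy}
\E\,Z(\cL,\tilde B)\le H_t+\log\E\,e^{Z(\cL,B)} .
\end{equation}
The law of $\tilde B$ is absolutely continuous, so functionals defined for almost every Brownian path can be evaluated at $\tilde B$. Approximation by step functions gives $\tilde B(h)=B(h)+\langle h,u\rangle$.

\section{The rate equation}

A \emph{causal affine process} is a process
\[
\bar m(t)=\mu(t)+p^{-1/2}\int_0^tU(t,s)\,\rd B(s)
\]
with deterministic measurable coefficients and $\sup_t\|\bar m(t)\|_2<\infty$. We regard $U$ as a Hilbert--Schmidt Volterra operator on $\cH$, with rows $U_t:\cH\to\R^p$. Then $(I+U)^{-1}=I-K$, where $K$ is the Volterra operator with rows $K_t=U_t(I+U)^{-1}$. For any Volterra operator $W$, Gronwall's lemma gives
\begin{equation}\label{eq:volterra}
\|(I\pm W)^{-1}\|\le\sqrt2\,\exp\big(T\sup\nolimits_t\|W_t\|^2\big).
\end{equation}

Let $\Psi(B)=B+\sqrt p\int_0^\cdot\bar m$. Adding a drift $u$ to $B$ adds the drift $(I+U)u$ to $\Psi(B)$. Hence, for any square-integrable progressive process $m$, the choice
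\begin{equation}\label{eq:shift}
u=\sqrt p\,(I+U)^{-1}(m-\bar m)
\qquad\text{gives}\qquad
B+\sqrt p\int_0^\cdot m=\Psi(\tilde B).
\end{equation}
By causality, $u$ is progressive and
\begin{equation}\label{eq:cost}
H_t\le\frac p2\,\|(I+U)^{-1}\|^2\int_0^t\E|m(s)-\bar m(s)|^2\,\rd s .
\end{equation}

\begin{theorem}\label{th:rate}
For every neuron model, \eqref{eq:rate} has a unique causal affine solution. There is a constant $\kappa=\kappa(L,T)$ such that this solution satisfies
\[
\sup_t\|K_t\|\le\kappa,\qquad\|I+U\|\le\kappa,\qquad\|(I+U)^{-1}\|\le\kappa .
\]
\end{theorem}

\begin{proof}
\underline{Step 1: existence and uniqueness.} In this step, constants $C_p$ may also depend on $p$. Solutions are the fixed points of $\Gamma(\bar m)(t)=\Pi M_t(\Psi(B))$. This map takes values in the set of causal affine processes with $\sup_t\|\bar m(t)\|_2\le\sqrt2L$, which is complete for that norm. On this set $\|U_t\|^2\le2L^2p$, so $\|(I+U)^{-1}\|\le C_p$ by \eqref{eq:volterra}.

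Take $\bar m$ and $m$ in this set, define $\tilde B$ by \eqref{eq:shift}, and put $\Phi=M_t\circ\Psi$. Let $Z$ be an $\R^p$-valued affine function of $B|_{[0,t]}$ with $\|Z\|_2\le1$. Then $\E|Z(\tilde B)-Z(B)|^2\le2H_t\le C_p$, and
\[
\E\,Z(B)\cdot\big(\Phi(\tilde B)-\Phi(B)\big)
=\E\big(Z(B)-Z(\tilde B)\big)\cdot\Phi(\tilde B)
+\Big[\E(Z\cdot\Phi)(\tilde B)-\E(Z\cdot\Phi)(B)\Big].
\]
The first term is at most $2L\sqrt{H_t}$. For the bracket, use
\[
\Big(\int g\,\rd(P-Q)\Big)^2\le2\int g^2\,\rd(P+Q)\int\big(\sqrt{\rd P}-\sqrt{\rd Q}\big)^2 .
\]
The last integral is at most the relative entropy, so the bracket is at most $C_p\sqrt{H_t}$. Taking the supremum over $Z$ and using \eqref{eq:cost},
\[
\|\Gamma(m)(t)-\Gamma(\bar m)(t)\|_2^2\le C_p\int_0^t\|m(s)-\bar m(s)\|_2^2\,\rd s .
\]
Thus some iterate of $\Gamma$ is a contraction.

\underline{Step 2: bounds uniform in $p$.} Put $S=(I+U)^*$. By the stochastic Fubini theorem, $\int h\cdot\rd\Psi(B)$ equals $B(Sh)$ plus a constant. Therefore $\bar X_\xi|_{[0,t]}$ carries the same information as $B$ restricted to $S(\omega\otimes L^2[0,t])$. The first-chaos kernel of $\bar F_t(\xi,\bar X_\xi)$ is thus $h=S(\omega\otimes k_\xi)$, with $k_\xi\in L^2[0,t]$ and $\|h\|\le1$.

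The function $h$ is supported in $[0,t]$, and $\omega\otimes k_\xi=(I-K^*)h$. Hence
\[
\|k_\xi\|\le1+\Big(\int_0^t\|K_s\|^2\,\rd s\Big)^{1/2}.
\]
Comparing first-chaos kernels in \eqref{eq:rate} gives $K_tv=\sqrt p\Dx b(\xi)\langle k_\xi,\omega\cdot v\rangle$ for $v\in\cH$. Since $\Dx\|\omega\cdot v\|^2=\|v\|^2/p$, inequality \eqref{eq:bessel} yields
\[
\|K_t\|^2\le4L^2\Big(1+\int_0^t\|K_s\|^2\,\rd s\Big).
\]
So $\|K_t\|^2\le4L^2e^{4L^2T}$. This bounds $I-K$, and \eqref{eq:volterra} bounds its inverse $I+U$.
\end{proof}

\section{Concentration of measure for discontinuous neurons}

In this section, $S$ is any invertible operator on $\cH$ with $\|S\|,\|S^{-1}\|\le\kappa$, and constants depend only on $L$ and $\kappa$. For a subspace $V\subset\R^p$, let $\cH_V=S(V\otimes\fh)$, and write $\cH_\xi=\cH_{\R\xi}$. A jointly measurable family $(z_\xi)$ of random variables, with values in a separable Hilbert space, is called \emph{local} if each $z_\xi$ depends only on $B$ restricted to $\cH_\xi$. In words, each neuron sees only its own input.

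\begin{theorem}\label{th:conc}
Let $(f_\xi)$ be a real local family with $|f_\xi|\le1$, and let $M=\Dx b(\xi)f_\xi$. Then
\[
\|M-\Pi M\|_q\le C\sqrt{q/p}\qquad\text{for all }q\ge2.
\]
Consequently, $\E\exp\big(cp\,|M-\Pi M|^2\big)\le2$.
\end{theorem}

No continuity of $f_\xi$ is assumed, in the signal or in $\xi$. We need three lemmas. The first is the case $q=2$.

\begin{lemma}\label{lem:L2}
Under the assumptions of Theorem~\ref{th:conc}, $\|M-\Pi M\|_2^2\le12L^2\kappa^8/p$.
\end{lemma}

\begin{proof}
For $k\ge2$, the kernel of $f^{(k)}_\xi$ lies in $\cH_\xi^{\otimes k}$. Up to the order of the tensor factors, it therefore equals $(S\otimes S\otimes I)(\omega\otimes\omega\otimes g^k_\xi)$, where $g^k_\xi\in\fh\otimes\fh\otimes\cH^{\otimes(k-2)}$ and $\sum_k\|g^k_\xi\|^2\le\kappa^4$. Hence
\[
\|M^{(k)}\|_2\le\kappa^2\Big\|\Dx\omega\otimes\omega\otimes b\otimes g_\xi^k\Big\|.
\]
Split $\omega\otimes\omega=I/p+(\omega\otimes\omega-I/p)$. The first part has squared Frobenius norm $1/p$. The second satisfies $\Dx\langle A,\omega\otimes\omega-I/p\rangle^2\le2\|A\|_F^2/p^2$ for every matrix $A$. Apply \eqref{eq:bessel} with $v=b$ for the first part and with $v=\omega\otimes\omega-I/p$ for the second:
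\[
\|M^{(k)}\|_2^2\le2\kappa^4\Big(\frac{2L^2}{p}\Dx\|g^k_\xi\|^2+\frac2{p^2}\Dx|b|^2\|g^k_\xi\|^2\Big).
\]
Sum over $k\ge2$ and use $\Dx|b|^2\le2L^2p$.
\end{proof}

The next lemma is a form of the geometric Brascamp--Lieb inequality. We include a short stochastic proof, in the spirit of \cite{Leh13}.

\begin{lemma}\label{lem:BL}
Let $(V_a,W_a)$ be a measurable family indexed by a probability space with measure $\pi(\rd a)$. Suppose that, under $\pi$, $V_a$ is a uniformly distributed $5$-dimensional subspace of $\R^p$. Suppose also that $W_a\in[0,1]$ depends only on $B$ restricted to $\cH_{V_a}$. Then, with $\ell=5\kappa^4/p$,
\[
\E\exp\Big(\frac1\ell\int W_a\,\rd\pi\Big)\le\exp\Big(\frac2\ell\int\E W_a\,\rd\pi\Big).
\]
\end{lemma}

\begin{proof}
Let $P_a$ be the projection onto $\cH_{V_a}$. For $h\in\cH$ we have $\|P_ah\|\le\kappa\|P_{V_a\otimes\fh}S^*h\|$, so $\int\|P_ah\|^2\rd\pi\le\ell\|h\|^2$.

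Realize $(B(h))_{h\in\cH}$ as the value at time $1$ of a cylindrical Brownian motion $\beta$ on $\cH$. Martingale representation of $e^{W_a}$ gives
\[
W_a-\log\E e^{W_a}=\int_0^1\langle h_a,\rd\beta\rangle-\frac12\int_0^1\|h_a\|^2\,\rd s ,
\]
where $h_a$ is predictable with values in $\cH_{V_a}$. Taking expectations shows $\E\int_0^1\|h_a\|^2\le2$, so we may integrate this identity over $a$.

Put $h=\ell^{-1}\int h_a\,\rd\pi$. Cauchy--Schwarz applied to $\|h\|^2=\ell^{-1}\int\langle P_ah,h_a\rangle\rd\pi$ gives $\|h\|^2\le\ell^{-1}\int\|h_a\|^2\rd\pi$. Therefore
\[
\frac1\ell\int\big(W_a-\log\E e^{W_a}\big)\rd\pi\le\int_0^1\langle h,\rd\beta\rangle-\frac12\int_0^1\|h\|^2\,\rd s .
\]
The exponential of the right-hand side has expectation at most $1$. Finally, $\log\E e^{W_a}\le2\,\E W_a$.
\end{proof}

We now use a second expansion, in the pattern $\xi$ instead of the signal $B$. If a Hilbert-valued function $z$ of $\xi$ has Hermite components $z^{[n]}$, set
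\[
\|z\|_\pm^2=\sum_{n\ge0}(n+1)^{\pm1}\Dx\|z^{[n]}\|^2 .
\]
Then $\|\chi\|_+^2=\Dx(\|\chi\|^2+\|\nabla\chi\|^2)$ and $|\Dx\langle\chi,z\rangle|\le\|\chi\|_+\|z\|_-$. The following lemma says that a local family which oscillates quickly in the signal also oscillates quickly across neurons. Sampling on random subspaces was used for a related purpose in \cite{KlaReg11}.

\begin{lemma}\label{lem:sob}
Let $p\ge6$. Let $(z_\xi)$ be a local family such that, for all $\xi$,
\[
\|z_\xi\|\le R\qquad\text{and}\qquad\sum_{k\ge0}\frac{\|z^{(k)}_\xi\|_2^2}{k+1}\le\gamma^2 .
\]
Then $\big\|\,\|z\|_-\big\|_q\le C\big(\gamma+R\sqrt{q/p}\big)$ for all $q\ge2$.
\end{lemma}

\begin{proof}
\underline{Step 1: reduction to five dimensions.} Let $\pi$ be the law of $a=(\sigma,\zeta_0,\dots,\zeta_4)$, where $\sigma$ is uniform on $[0,1]$ and the $\zeta_l$ are standard Gaussian vectors in $\R^p$, all independent. For $s$ in the unit sphere $\mathbb S^3$, with uniform probability measure $\rd s$, put
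\[
\xi_a(s)=\sqrt\sigma\,\zeta_0+\sqrt{1-\sigma}\sum_{l=1}^4s_l\zeta_l,\qquad
W_a=\Big\|\int z_{\xi_a(s)}\,\rd s\Big\|^2 .
\]
By Mehler's formula, the average of $z_{\xi_a(s)}$ over $s,\zeta_1,\dots,\zeta_4$ is $\sum_n\sigma^{n/2}z^{[n]}(\zeta_0)$. Since $\int_0^1\sigma^n\rd\sigma=1/(n+1)$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\|z\|_-^2\le\int W_a\,\rd\pi .
\end{equation}
Moreover, $W_a/R^2$ satisfies the assumptions of Lemma~\ref{lem:BL} with $V_a=\operatorname{span}(\zeta_0,\dots,\zeta_4)$.

\underline{Step 2: the mean.} Let $\mathsf E$ and $\mathsf P$ refer to independent draws of $a,s,s'$, and put $\xi=\xi_a(s)$, $\xi'=\xi_a(s')$. This pair is exchangeable. It can be written as $\xi'=r\xi+\sqrt{1-r^2}\,\xi''$, where $r=\sigma+(1-\sigma)\,s\cdot s'$, the vector $\xi''$ is standard Gaussian, and $r,\xi,\xi''$ are independent.

We have $1+r\ge2\sigma$ and $1-r=(1-\sigma)(1-s\cdot s')$. The variable $s\cdot s'$ has density $\frac2\pi\sqrt{1-x^2}$, so $\mathsf E(1-s\cdot s')^{-1}=2$. As $1-r^2\ge\min(1-r,1+r)$, we get for all $x>0$
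\begin{equation}\label{eq:r}
\mathsf P(1-r^2\le x)\le3x,\qquad\text{and hence}\qquad\mathsf E\,e^{-x(1-r^2)}\le3/x .
\end{equation}

Let $\varphi$ be the angle between $\xi$ and $\xi'$, and let $\xi''_\perp$ be the part of $\xi''$ orthogonal to $\xi$. Then
\[
\sin^2\varphi\ge\frac{1-r^2}{\Xi},\qquad
\Xi=\frac{|\xi|^2+|\xi''|^2}{|\xi''_\perp|^2}\ge1,\qquad
\mathsf E\,\Xi=1+\frac{p+1}{p-3}\le4 .
\]
A unit vector of $\cH_\xi$ is at distance at least $\kappa^{-2}\sin\varphi$ from $\cH_{\xi'}$. Thus $\varrho=\|P_{\cH_\xi}P_{\cH_{\xi'}}\|$ satisfies $\varrho^2\le1-\kappa^{-4}\sin^2\varphi$. By \eqref{eq:r},
\[
\mathsf E[\varrho^k\,|\,\xi,\xi'']\le\frac{C\,\Xi}{k+1}\qquad\text{for all }k\ge0.
\]
Using \eqref{eq:chaos} and exchangeability, we obtain
\[
\int\E W_a\,\rd\pi=\mathsf E\,\E\langle z_\xi,z_{\xi'}\rangle
\le\sum_k\mathsf E\big[\varrho^k\|z_\xi^{(k)}\|_2^2\big]\le C\gamma^2 .
\]

\underline{Step 3: the tail.} By \eqref{eq:jensen}, Lemma~\ref{lem:BL} and Markov's inequality, $\|z\|_-^2$ exceeds $C\gamma^2+\ell R^2x$ with probability at most $e^{-x}$. Integrating this tail proves the lemma.
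\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conc}]
The first-chaos kernel of $f_\xi$ is $S(\omega\otimes k_\xi)$ with $\|k_\xi\|\le\kappa$. Thus $(D\Pi M)h=\Dx b\,\langle k_\xi,\omega\cdot S^*h\rangle$, and \eqref{eq:bessel} gives
\begin{equation}\label{eq:linear}
\|D\Pi M\|_{\mathrm{op}}\le C/\sqrt p .
\end{equation}
If $q\ge p/3$, the claim follows from $|M|\le\sqrt2L$, \eqref{eq:pisier} and \eqref{eq:linear}.

Assume now that $2\le q<p/3$, so that $p>6$. We smooth at a scale that depends on the moment. Let $\eta=q/p$, and let $\cT$ be the Ornstein--Uhlenbeck operator that multiplies the $k$th chaos by $(1-\eta)^k$. It preserves locality and uniform bounds.

\underline{Step 1: the rough part.} The family $z_\xi=f_\xi-\cT f_\xi$ is bounded by $2$. Since $(1-(1-\eta)^k)^2\le k\eta$, Lemma~\ref{lem:sob} applies with $\gamma^2=\eta$. For unit vectors $a$ we have $\|a\cdot b\|_+\le\sqrt3L$, so $|M-\cT M|\le\sqrt3L\|z\|_-$. Therefore
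\begin{equation}\label{eq:rough}
\|M-\cT M\|_q\le C\sqrt{q/p}.
\end{equation}

\underline{Step 2: the smooth part.} By Mehler's formula and Gaussian integration by parts, $\|D\cT f_\xi\|\le\eta^{-1/2}$. This derivative takes values in $\cH_\xi$. Hence $D\cT f_\xi=S(\omega\otimes g_\xi)$ for a local $\fh$-valued family $(g_\xi)$, which satisfies
\[
\|g_\xi\|\le\kappa\,\eta^{-1/2},\qquad
\|g_\xi^{(k)}\|_2^2\le\kappa^2(k+1)\|f_\xi^{(k+1)}\|_2^2 .
\]
Lemma~\ref{lem:sob}, with $\gamma=\kappa$ and $R=\kappa\sqrt{p/q}$, gives $\big\|\,\|g\|_-\big\|_q\le C$.

For unit vectors $a\in\R^p$ and $h\in\cH$, put $v=S^*h$ and $\chi(\xi)=(a\cdot b(\xi))\,\omega\cdot v\in\fh$. Then
\[
a\cdot(D\cT M)h=\Dx\langle\chi(\xi),g_\xi\rangle .
\]
To bound $\|\chi\|_+$, we use $|\nabla(a\cdot b)|\le L$, $\Dx(a\cdot b)^4\le C$, and
\[
\Dx\|\omega\cdot v\|^4\le\frac{3\|v\|^4}{p^2},\qquad
\|\nabla(\omega\cdot v)\|\le\frac{\|v\|}{|\xi|},\qquad
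\Dx|\xi|^{-4}=\frac1{(p-2)(p-4)} .
\]
The product rule and Cauchy--Schwarz give $\|\chi\|_+\le C/\sqrt p$, uniformly in $a$ and $h$. Thus $\|D\cT M\|_{\mathrm{op}}\le C\|g\|_-/\sqrt p$. With \eqref{eq:pisier} and \eqref{eq:linear}, this yields
\[
\|\cT M-\Pi M\|_q\le\|M-\Pi M\|_2+\|M-\cT M\|_2+C\sqrt{q/p}.
\]
Lemma~\ref{lem:L2} and \eqref{eq:rough} now prove the moment bound. The exponential bound follows by expanding the exponential.
\end{proof}

\section{Convergence of the recurrent network}

\begin{theorem}\label{th:main}
For every neuron model, every $1\le p\le N$, all weights \eqref{eq:J} and every $\varepsilon$-solution of \eqref{eq:SNN},
\[
\sup_{t\le T}\E|m(t)-\bar m(t)|^2\le C\Big(\frac pN+\frac1p+\varepsilon^2\Big),
\]
where $\bar m$ solves \eqref{eq:rate} with the same signal and $C=C(L,T)$. Moreover, for all $t\le T$,
\[
\E\,\frac1N\sum_{i=1}^N\Big|\sum_{j=1}^NJ_{ij}y_j(t)-\xi_i\cdot\bar m(t)\Big|\le C\Big(\frac pN+\frac1p+\varepsilon^2\Big)^{1/2}.
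\]
\end{theorem}

\begin{proof}
Let $U,K,\Psi$ be associated with $\bar m$.

\underline{Step 1: two exponential bounds.} For a fixed path $g$, define the sampling error
\[
V_t(\cL,g)=\frac1N\sum_{j=1}^Nb(\xi_j)F_t\big(\xi_j,\theta_j,\xi_j\cdot g/\sqrt p\big)-M_t(g).
\]
This is an average of i.i.d.\ centred vectors whose one-dimensional marginals have sub-Gaussian norm at most $C$. Thus $\E e^{a\cdot V_t}\le e^{C|a|^2/N}$ for all $a\in\R^p$. Averaging over a centred Gaussian vector $a$ with covariance $2cN\,I$, for small $c$, gives
\begin{equation}\label{eq:sampling}
\E\exp\big(cN|V_t(\cL,g)|^2\big)\le e^p .
\end{equation}
The same bound holds for a random path independent of $\cL$, such as $\Psi(B)$.

Next, let $Y_t(B)=M_t(\Psi(B))-\Pi M_t(\Psi(B))$. By Step~2 of the proof of Theorem~\ref{th:rate}, the family $f_\xi=\bar F_t(\xi,\bar X_\xi)$ is local for $S=(I+U)^*$, and $\|S\|,\|S^{-1}\|\le\kappa$. Theorem~\ref{th:conc} gives
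\begin{equation}\label{eq:residual}
\E\exp\big(cp\,|Y_t(B)|^2\big)\le2 .
\end{equation}

\underline{Step 2: closing the loop.} Put $\Delta(t)^2=\E|m(t)-\bar m(t)|^2$. This is bounded in $t$, since $|m|\le(1+\varepsilon)\Lambda$. Define $u$ and $\tilde B$ by \eqref{eq:shift}. The path \eqref{eq:G} of the SNN is then $G=\Psi(\tilde B)$, and \eqref{eq:cost} gives $H_t\le Cp\int_0^t\Delta^2$.

The affine functional $\Pi(M_t\circ\Psi)$ takes the value $\bar m(t)$ at $B$. At $\tilde B$, it takes the value $\bar m(t)+p^{-1/2}U_tu=\bar m(t)+K_t(m-\bar m)$. Consequently,
\[
m(t)-\bar m(t)=V_t\big(\cL,\Psi(\tilde B)\big)+Y_t(\tilde B)+K_t(m-\bar m)+e(t),
\]
where $e(t)$ comes from the differences $y_j-F_t$ and satisfies $|e(t)|\le\Lambda\varepsilon$. We bound the first two terms with \eqref{eq:entropy}, \eqref{eq:sampling} and \eqref{eq:residual}, and the third with $\|K_t\|\le\kappa$. Since $p\le N$,
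\[
\Delta(t)^2\le C\Big(\frac{p+H_t}{N}+\frac{1+H_t}{p}+\int_0^t\Delta^2+\varepsilon^2\Big)
\le C\Big(\frac pN+\frac1p+\varepsilon^2+\int_0^t\Delta^2\Big).
\]
Gronwall's lemma proves the first claim.

For the second, let $\Lambda_0\sqrt N$ be the operator norm of the pattern matrix. Then $\frac1N\sum_i|\xi_i\cdot(m-\bar m)|\le\Lambda_0|m-\bar m|$ and $\E\Lambda_0^2\le C$. Apply Cauchy--Schwarz.
\end{proof}

\begin{corollary}\label{cor:avg}
Let $m$ and $m'$ be the latent factors of solutions for the neuron models $F$ and $\bar F$, with the same weights and signal. Then $\sup_{t\le T}\E|m(t)-m'(t)|^2\le C(p/N+1/p)$.
\end{corollary}

\begin{proof}
The two models have the same rate equation. Apply Theorem~\ref{th:main} to each.
\end{proof}

For the noisy neurons described before \eqref{eq:general}, the label $\theta$ consists of the initial value of $z$ and the Poisson measure that generates the spikes. For a prescribed input, $z$ is a Markov process whose forward equation is the last line of \eqref{eq:general}. So \eqref{eq:general} is the network with neuron model $\bar F$.

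\section{An equivalent sigmoidal RNN}

Let $\phi$ be a Lipschitz increasing bijection from $\R$ onto $(0,1)$. We construct a sigmoidal unit with a prescribed mean and linear response. This is a Gaussian analogue of matching the Chow parameters of a Boolean function \cite{DeDia14}.

\begin{theorem}\label{th:RNN}
For every neuron model, every $p$ and every $b$ as in \eqref{eq:J}, there are deterministic functions $a_\xi(t)$ and $w_\xi(t,\cdot)\in L^2[0,t]$ with the following property. For all $N\ge p$, the RNN \eqref{eq:RNN} with $a_i=a_{\xi_i}$ and $w_i=w_{\xi_i}$ has a unique solution. Its latent factors $m'=\frac1N\sum_jb(\xi_j)\phi(x_j)$ satisfy
\[
\sup_{t\le T}\E|m(t)-m'(t)|^2\le C(L,T)\Big(\frac pN+\frac1p\Big)
\]
for every solution of \eqref{eq:SNN} with the same patterns and signal.
\end{theorem}

\begin{proof}
Let $\varepsilon=1/(4\sqrt p)$ and $F^\varepsilon=\varepsilon+(1-2\varepsilon)F$. A solution for $F$ is an $\varepsilon$-solution for $F^\varepsilon$. Let $\bar m$ and $\bar X_\xi$ solve the rate equation for $F^\varepsilon$.

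Fix $(t,\xi)$ and put $f=\bar F^\varepsilon_t(\xi,\bar X_\xi)\in[\varepsilon,1-\varepsilon]$. Let $\mathcal G\subset L^2$ be the closed space of variables $A=a+\int_0^tw\,\rd\bar X_\xi$. On $\mathcal G$, consider
\[
\mathcal E(A)=\E\Big[\int_0^A\phi(x)\,\rd x-fA\Big].
\]
This functional is continuous and strictly convex. The bracket is at least $\varepsilon|A|/2$ minus a constant that depends on $\phi$ and $\varepsilon$. Also $\E|A|\ge c\|A\|_2$, because $A$ is Gaussian. Hence $\mathcal E$ has a unique minimizer $A$, and $\|A\|_2$ is bounded uniformly in $(t,\xi)$.

The first-order condition says that $\phi(A)-f$ is orthogonal to $\mathcal G$. This variable depends only on $\bar X_\xi|_{[0,t]}$, so its image under $\Pi$ lies in $\mathcal G$. Therefore
\begin{equation}\label{eq:match}
\Pi\,\phi(A)=\Pi f .
\end{equation}

By \eqref{eq:match} and convexity, $A$ is also the unique minimizer of $\mathcal E$ among all affine functions of $B$. If $f_n\to f$ in $L^2$ with values in $[\varepsilon,1-\varepsilon]$, the corresponding minimizers are bounded, and each weak limit point minimizes $\mathcal E$. So $A$ depends weakly continuously on $f$, and hence measurably on $(t,\xi)$. This defines $a_\xi(t)$ and $w_\xi(t,\cdot)$. By Theorem~\ref{th:rate}, $\|w_\xi(t,\cdot)\|\le\kappa\sqrt p\,\|A\|_2/|\xi|$. Given the patterns, \eqref{eq:RNN} is thus a Volterra equation with square-integrable kernel and Lipschitz nonlinearity, and Picard iteration gives a unique solution.

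This solution is a network with neuron model $F'_t(\xi,X)=\phi\big(a_\xi(t)+\int_0^tw_\xi(t,s)\,\rd X(s)\big)$. To define the integral on all paths, take the limit along measurably chosen step functions within $2^{-n}$ of $w_\xi(t,\cdot)$ in $L^2[0,t]$, and set it to $0$ if there is no limit. By \eqref{eq:match}, $\bar m$ also solves the rate equation for $F'$. Apply Theorem~\ref{th:main} to $F^\varepsilon$ and to $F'$.
\end{proof}

\section{Lower bounds and the effect of duplicates}

In this section $p\ge2$, and we use the Hopfield-type weights of \cite{SBG}. That is, $b_\mu(\xi)=\psi(\xi_\mu)$, where $\psi$ is a fixed positive multiple of $\tanh(x-2)$, shifted to have Gaussian mean zero. We call a population \emph{homogeneous} if $\bar F_t(\xi,X)=f_t(\sqrt p\,X/|\xi|)$ for a single functional $f$. In a noiseless homogeneous population, $y_j(t)=f_t(\omega_j\cdot G)$.

\begin{theorem}\label{th:lower}
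For these weights and homogeneous populations, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For the LIF neuron with delay $t_d\in(0,T)$, there are $t\le T$ and $c>0$, independent of $N$ and $p$, such that $\E|m(t)-\bar m(t)|^2\ge c(p/N+1/p)$.
\item There is $c=c(\psi)>0$ with the following property. For every $p$, there are a noiseless spiking neuron and a time $t_0\in(0,T/2]$ such that
\[
\E|m(t)-m'(t)|^2\ge c(p/N+1/p)\qquad\text{for all }N\ge p,\ t\in[t_0,2t_0].
\]
Here $m'$ is the latent vector of any RNN \eqref{eq:RNN}, whose biases and filters may depend on $N$ and on all the patterns.
\item Fix $p$, and let $m,m'$ come from two populations $f,f'$ driven by the same signal. If $\liminf_{N\to\infty}\int_0^T\E|m-m'|^2\rd t=0$, then for almost every $t$, the difference $f_t-f'_t$ is almost surely constant under Wiener measure.
\end{enumerate}
\end{theorem}

For a square-integrable functional $f$ of a scalar Brownian motion, we have
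\begin{equation}\label{eq:mehler}
\E\big[f^{(k)}(\omega\cdot B)\,f^{(k)}(\omega'\cdot B)\big]=(\omega\cdot\omega')^k\,\|f^{(k)}\|_2^2 .
\end{equation}
An infinite population therefore transmits the $k$th chaos of a neuron with squared gain $\lambda_k=\|\Dx b\otimes\omega^{\otimes k}\|^2$.

\begin{lemma}\label{lem:gain}
We have $\lambda_k>0$ for all $k\ge1$. Moreover, for some $c=c(\psi)>0$,
\[
\delta^2:=\E\,\frac1{N^2}\sum_{i,j}b(\xi_i)\cdot b(\xi_j)\,(\omega_i\cdot\omega_j)^2\ge c\Big(\frac pN+\frac1p\Big).
\]
\end{lemma}

\begin{proof}
In this proof, $\xi^1$ and $\omega^1$ denote first coordinates. Keeping only the diagonal entries of the tensor gives $\lambda_k\ge p\,I_k^2$, where $I_k=\Dx\psi(\xi^1)(\omega^1)^k$.

For odd $k$, the conditional mean of $(\omega^1)^k$ given $\xi^1=x$ is strictly increasing in $x$, and so is $\psi$. For even $k\ge2$, this conditional mean is even and strictly increasing in $|x|$. So is the even part of $\psi$, which is a positive multiple of $\tanh(x-2)-\tanh(x+2)$ plus a constant. Since $\psi$ is centred, Chebyshev's covariance inequality gives $I_k>0$ in both cases.

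As $p\to\infty$, uniform integrability gives $pI_2\to\int\mathcal Dx\,\psi(x)x^2$, which is positive for the same reason. Hence $\lambda_2\ge c/p$ for all $p\ge2$. Finally, $\delta^2=\frac pN\int\mathcal Dx\,\psi^2+(1-\frac1N)\lambda_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(a) On $[0,t_d]$ we have $m=0$ and $G=B$. Let $t=t_d+s$, where $s>0$ is smaller than $t_d$, $T-t_d$ and the refractory period. Then $y_j(t)=f_t(\omega_j\cdot B)$. The rate solution $\bar m(t)$ has no second-chaos component, so \eqref{eq:mehler} gives
\[
\E|m(t)-\bar m(t)|^2\ge\delta^2\|f_t^{(2)}\|_2^2 .
\]
It remains to choose $s$ such that $f_t^{(2)}\ne0$. Drive one neuron with a standard Brownian motion $W$, and put $R(s)=\int_0^se^{u/\tau}\rd W(u)$ and $v(s)=\E R(s)^2$. At the first spike time $t^1$, we have $R(t^1)\ge\tau\vartheta$. The output $f_t$ is a function of $t^1$ that is positive if $t^1\le s$ and zero otherwise. By optional stopping,
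\[
\E\big[f_t\,(R(s)^2-v(s))\big]=\E\big[f_t\,(R(t^1)^2-v(t^1))\big]\ge\big(\tau^2\vartheta^2-v(s)\big)\,\E f_t .
\]
This is positive for small $s$, and $R(s)^2-v(s)$ belongs to the second chaos.

(b) Let $Z_1,\dots,Z_n$ be the standardized increments of a path $W$ over $n$ equal parts of $[0,t_0]$. Put $q(W)=(2n)^{-1/2}\sum_l(Z_l^2-1)$. The neuron fires once, at time $t_0$, if $q>0$; that is, $f_t=\mathbf 1_{t\ge t_0}\mathbf 1_{q>0}$.

By rotation invariance in $\R^n$, the second-chaos component of $\mathbf 1_{q>0}$ is $(\E q^+)\,q$. Since $\E q=0$, $\E q^2=1$ and $\E q^4\le15$, we have $\E q^+\ge c_0$ for an absolute constant $c_0>0$. Define $Q=\frac1N\sum_jb(\xi_j)\,q(\omega_j\cdot B)$. As $G=B$ on $[0,t_0]$, \eqref{eq:mehler} gives, for $t\in[t_0,2t_0]$,
\[
\|Q\|_2=\delta,\qquad\E[m(t)\cdot Q]\ge c_0\delta^2 .
\]

Now take any RNN and condition on the patterns. Without its recurrent term, $x_j(t)$ would equal $a_j+\sigma_j\zeta_j$, where $\sigma_j\ge0$ and $\zeta_j=B(h_j)$ for a unit vector $h_j$. Let $m^\circ=\frac1N\sum_jb(\xi_j)\phi(a_j+\sigma_j\zeta_j)$.

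Because $|m'|\le\Lambda$, the recurrent term is at most $\sigma_js$ in absolute value, with $s=\Lambda\sqrt{2pt_0}$. The laws of $\zeta_j+s$ and $\zeta_j-s$ are within $s$ in total variation. Since $\phi$ is monotone with values in $[0,1]$, removing the recurrent term changes $\phi(x_j(t))$ by at most $s$ in conditional mean square. Hence
\[
\|m'(t)-m^\circ\|_2^2\le\E[\Lambda^2s]\le C\sqrt{pt_0}.
\]
Next, the conditional mean of $q(\omega_i\cdot B)$ given $\zeta_j$ is $(2n)^{-1/2}(\zeta_j^2-1)$ times a number in $[0,1]$. Its $L^2$ norm is thus at most $n^{-1/2}$, so $|\E[m^\circ\cdot Q]|\le2L^2p/\sqrt n$. Altogether,
\[
\delta\,\|m(t)-m'(t)\|_2\ge c_0\delta^2-\frac{2L^2p}{\sqrt n}-C(pt_0)^{1/4}\delta .
\]
Since $\delta^2\ge c/p$, we can choose $n$ large and $t_0$ small, independently of $N$, so that the right-hand side is at least $c_0\delta^2/2$. Lemma~\ref{lem:gain} concludes.

(c) Let $P$ be the law of the weak solution of $\rd G=\sqrt p\,M_t(G)\,\rd t+\rd B$. It is equivalent to Wiener measure, because the drift is bounded. Let $\mathcal K_t$ be the relative entropy, on $[0,t]$, of the law of $(\cL,G)$ in the SNN with respect to $\mathrm{Law}(\cL)\otimes P$. Girsanov's theorem, the variational formula for entropy and \eqref{eq:sampling} give
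\[
\mathcal K_t=\frac p2\int_0^t\E|V_s(\cL,G)|^2\,\rd s\le\frac{Cp}{N}\int_0^t(p+\mathcal K_s)\,\rd s .
\]
Hence $\mathcal K_T\le Cp^2/N$, and the law of $G$ converges to $P$. In the same way, the law of $G'$ converges to the law $P'$ defined by $f'$.

By assumption, $\sup_t|G(t)-G'(t)|\to0$ in probability along a subsequence, so $P=P'$. Their relative entropy $\frac p2\int_0^T\E_P|M_t-M'_t|^2\rd t$ therefore vanishes. Thus, for almost every $t$, \eqref{eq:mehler} gives
\[
0=\E|M_t(B)-M'_t(B)|^2=\sum_{k\ge0}\lambda_k\,\|(f_t-f'_t)^{(k)}\|_2^2 .
\]
By Lemma~\ref{lem:gain}, all components of $f_t-f_t'$ with $k\ge1$ are zero.
\end{proof}

\end{document}
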